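\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exact symmetry of the multifractality exponents\\ in critical random matrix ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove the symmetry $q\to1-q$ of the multifractality exponents for the Gaussian critical power-law and ultrametric random matrix ensembles, real ($\beta=1$) or complex ($\beta=2$), at every value of the coupling. No $\sigma$-model is used. For the local density of states the symmetry holds for all real $q$, and it extends to the full Weyl group acting on the generalized moments. For the wave-function moments it holds in the whole range $-\beta/2<q<1+\beta/2$ in which both sides are finite. These relations are equalities between moments in a system of size $L$, up to factors $L^{o(1)}$. Convergence of the individual exponents is neither assumed nor proved. For the Anderson model with Gaussian potential in any dimension we obtain the symmetry for the local density of states when $-1/2<q<3/2$.
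\end{abstract}

\section{Introduction}

At an Anderson transition the wave-functions are neither localized nor evenly spread, and their moments scale with a non-linear family of exponents \cite{EM}. For a system of $L$ sites one writes
\begin{equation}\label{Iq}
I_q=\E\sum_x|\psi(x)|^{2q}\propto L^{1-q-\Delta_q},
\end{equation}
where $\E$ is the disorder average. The anomalous dimensions $\Delta_q$ depend on the model. One property, however, is believed to be shared by all critical points in the Wigner--Dyson classes. Mirlin, Fyodorov, Mildenberger and Evers \cite{MFME} predicted that
\begin{equation}\label{sym}
\Delta_q=\Delta_{1-q}.
\end{equation}
They also predicted that the inverse moments of the Wigner delay time scale like $I_{1+q}$. Gruzberg, Ludwig, Mirlin and Zirnbauer \cite{GLMZ} identified (\ref{sym}) as a Weyl reflection. Gruzberg, Mirlin and Zirnbauer \cite{GMZ} extended it to a symmetry of all gradientless scaling operators under a group of signed permutations.

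These predictions come from the non-linear $\sigma$-model, where they follow from exact identities for distribution functions \cite{MF,FS,OF} or from the symmetry of the target space. The $\sigma$-model only approximates a given Hamiltonian, and the approximation fails at strong disorder. The passage to a microscopic model therefore rests on a hypothesis of universality. Eq.~(\ref{sym}) has been tested numerically \cite{MFME,RVR} and in the first orders of perturbation theory \cite{BG}. The latter paper also describes a related system in which it appears to fail. The rigorous results known to us for power-law banded random matrices (PLBRM) \cite{MFDQS} and ultrametric matrices \cite{FOR} concern localization and delocalization \cite{vSW,FYY} and do not address (\ref{sym}).

Rushkin, Ossipov and Fyodorov \cite{ROF} computed $\Delta_q$ perturbatively in the $\sigma$-models of these two ensembles. They found that the higher orders distinguish the two models, and they invoked (\ref{sym}) to restrict the terms that can contribute. This raises a question. If the spectrum itself is model-specific, is its symmetry an exact property of the Hamiltonian, or only of the field theory that approximates it?

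In the present work we prove that it is a property of the Hamiltonian. For both Gaussian ensembles, in the orthogonal and unitary classes and at every coupling, we establish the Weyl symmetry of \cite{GMZ} for moments of the Green function (Theorem~\ref{T1}). We then derive both relations of \cite{MFME}: eq.~(\ref{sym}) wherever $I_q$ and $I_{1-q}$ are finite, and the delay-time relation for $q>-1/2$ (Theorem~\ref{T2}). The moments are compared at each $L$ up to a factor $L^{o(1)}$, so we need not know that the exponents converge. A much shorter argument treats the local density of states of the Gaussian Anderson model for $-1/2<q<3/2$ (Theorem~\ref{T3}).

As in \cite{GLMZ,GMZ}, the symmetry ultimately comes from Harish-Chandra's spherical functions. The Green function restricted to a few sites, which we call a contact, is a point of a symmetric space. Averaging over the matrix elements inside the contact, and over its basis, produces a spherical function up to bounded factors, provided the self-energy of the contact is bounded. The difficulty is that the moments are dominated by rare samples, in which the self-energy could be very large. We show that the spherical function is nearly the same for all contacts in a mesoscopic block, and that it can be read off from the entries outside the block. The block can then be resampled, after which most contacts have a bounded self-energy even in the rare samples.

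\section{Critical ensembles and the symmetry relations}

Let $H$ be an $L\times L$ real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrix. The entries $H_{xy}$, $x\le y$, are independent centred Gaussian variables, circularly symmetric off the diagonal if $\beta=2$. Their variances are $S_{xx}=\omega$ and, for $x\ne y$,
\[
S_{xy}=\frac{b^2}{b^2+d(x,y)^2}\quad\text{(PLBRM)},\qquad
S_{xy}=\frac{b^2}{d(x,y)^2}\quad\text{(ultrametric)}.
\]
In the first case $d$ is the arc or chord distance on a circle of $L$ sites. In the second case $L$ is a power of two and $d(x,y)$ is the size of the smallest dyadic interval containing $x$ and $y$. The parameters $b,\omega>0$ are arbitrary and fixed.

A \emph{block} is a set of sites $\{ln+1,\dots,ln+n\}$ with $n$ a power of two. In both ensembles $S_{xy}\ge c/L^2$, and any block is mapped in order onto $\{1,\dots,n\}$ by a permutation preserving $S$. Direct summation gives, for a block $B$ of size $n$ and $a,a'\in B$,
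\begin{gather}
cn^{-2}\le S_{aa'}\le C,\qquad \sum_{y\notin B}\Bigl(\frac{S_{ay}}{S_{a'y}}-1\Bigr)^2\le Cn^4,\label{S1}\\
\sum_yS_{ay}^{2/3}\le C,\qquad \sum_{a\in B,\,y\notin B}S_{ay}\le C\log L.\label{S2}
\end{gather}
Nothing else about the off-diagonal variances will be used.

Let $z=E+i\eta$, $G=(H-z)^{-1}$ and $\im G=(G-G^*)/2i$. Let $D_j$ be the $j$-th leading principal minor of $\im G$, with $D_0=1$. Thus $\rho=D_1$ is $\pi$ times the local density of states at site $1$. For $\bq\in\mathbb R^k$ we define
\[
\mathcal M(\bq)=\E\prod_{j=1}^k\Bigl(\frac{D_j}{D_{j-1}}\Bigr)^{q_j},\qquad \gamma_j=\frac{1+\beta(j-1)}2 .
\]
These generalized moments are the Green function counterparts of the plane waves of \cite{GMZ}. We write $X\approx X'$ if, for every $\eps>0$ and all large $L$, one has $L^{-\eps}\le X/X'\le L^\eps$. The constants $C_0,c_0>0$ below are arbitrary and fixed.

\begin{theorem}\label{T1}
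Consider either ensemble. Let $\bq,\bq'\in\mathbb R^k$ be such that the numbers $q'_j-\gamma_j$ are obtained from the numbers $q_j-\gamma_j$ by a permutation and changes of sign. Then
\[
\mathcal M(\bq)\approx\mathcal M(\bq')
\]
uniformly in $|E|\le C_0$ and $L^{-C_0}\le\eta\le1$. In particular, $\E\rho^q\approx\E\rho^{1-q}$ for every real $q$.
\end{theorem}

Taking $\bq'=0$ determines infinitely many exponents exactly. For example, $\E D_2^2\approx1$ for $\beta=2$, and $\E D_2^{3/2}\approx1$ for $\beta=1$.

Let $E_\alpha$ and $\psi_\alpha$ be the eigenvalues and normalized eigenvectors of $H$. For an energy interval $J$, the precise version of (\ref{Iq}) is
\[
I_q=\frac{\E\sum_{E_\alpha\in J}\sum_x|\psi_\alpha(x)|^{2q}}{\E\,\#\{\alpha:E_\alpha\in J\}}=L^{1-q-\Delta_q(L)}.
\]
The zeros of the wave-functions make $I_q$ infinite for $q\le-\beta/2$. A one-channel lead attached at site $1$ has scattering phase $2\arctan G_{11}(E)$. The energy derivative of this phase is the delay time $t_W(E)$.

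\begin{theorem}\label{T2}
Consider either ensemble, and let $J\subset[-C_0,C_0]$ be an interval with $|J|\ge L^{-1+c_0}$.

{\rm(a)} For $q>-\beta/2$,
\[
I_q\approx\frac{L^{1-q}}{|J|}\int_J\E\,\rho(E+i/L)^q\,dE .
\]
Consequently $\Delta_q(L)-\Delta_{1-q}(L)\to0$ for $-\beta/2<q<1+\beta/2$.

{\rm(b)} For $q>-1/2$ one has $|J|^{-1}\int_J\E\,t_W(E)^{-q}\,dE\approx I_{1+q}$.
\end{theorem}

We use the following conventions. An event holds \emph{with overwhelming probability} (w.o.p.) if, for every $K$, it fails with probability at most $L^{-K}$ when $L$ is large. A positive variable $X$ is \emph{tame} if $|\log X|\le C\log(L+\|H\|)$. Then $\E X^2$ and $1/\E X$ are bounded by powers of $L$. Hence, for some $K$ depending only on $C$, discarding an event of probability $L^{-K}$ changes $\E X$ by a factor $1+o(1)$. The integrand of $\mathcal M(\bq)$ is tame, because $\eta(\|H\|+|z|)^{-2}\le\im G\le\eta^{-1}$.

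For a set of sites $A$, with coordinate projection $P_A$, the Schur formula reads
\begin{equation}\label{schur}
G_{AA}=(H_{AA}-Z_A)^{-1},\qquad Z_A=z+H_{AA^c}(H_{A^cA^c}-z)^{-1}H_{A^cA}.
\end{equation}
The self-energy $Z_A$ satisfies $\im Z_A\ge\eta$. It is measurable with respect to the $\sigma$-field $\mathcal F_A$ generated by the entries outside $A\times A$.

For a single site $x$, the eigenvalues with $\psi_\alpha(x)\neq0$ solve $H_{xx}=Z_x(E)$, and $|\psi_\alpha(x)|^2=1/Z_x'(E_\alpha)$. If $\chi$ is the density of $H_{xx}$ and $F\ge0$ does not depend on $H_{xx}$, a change of variables gives the usual spectral averaging formula
\begin{equation}\label{sa}
\E\Bigl[\sum_\alpha|\psi_\alpha(x)|^2F(E_\alpha)\Bigm|\mathcal F_x\Bigr]=\int\chi(Z_x(E))F(E)\,dE .
\end{equation}

\section{Two properties of the Gaussian measure}

The first property is a singular value version of Minami's estimate \cite{Mi}. We derive it from the inequality of Graf and Vaghi \cite[Lemma 2]{GV}: for a $j\times j$ matrix $Z$ with $\im Z>0$,
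\[
\int_{\mathbb R^j}\det\im(\diag(v)-Z)^{-1}\,dv\le\pi^j .
\]

\begin{lemma}\label{minami}
Let $V$ be diagonal, with independent real entries whose densities are bounded by $r_y$. Let $Z$ be fixed, with $\im Z\ge0$. The probability that $V-Z$ has at least $j$ singular values in $[0,\delta]$ is at most $(4\pi\delta\sum_yr_y)^j/j!$.
\end{lemma}

\begin{proof}
Put $R=(V-Z-i\delta)^{-1}$, so that $\im R\ge\delta R^*R$. On the event in question $\im R$ has $j$ eigenvalues of size at least $1/4\delta$. The sum of its principal $j\times j$ minors is then at least $(4\delta)^{-j}$. By the Schur formula and the Graf--Vaghi inequality, the minor on a set $A$ has expectation at most $\prod_{y\in A}\pi r_y$. Now apply Markov's inequality.
\end{proof}

The second property is that a small change of basis inside a block hardly changes the law of $H$. This is where we use the long range of the hopping. Let $p$ be the density of $H$. Let $u$ be an orthogonal ($\beta=1$) or unitary ($\beta=2$) matrix acting on a block $B$ of size $n$, extended by the identity. The quantity
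\[
\mathcal L_u=\log p(uHu^*)-\log p(H)
\]
is a sum of one term depending on $H_{BB}$ and one term for each column $H_{By}$, $y\notin B$.

\begin{lemma}\label{rot}
There is an absolute constant $C_1$ such that $\mathcal L_u$, and any partial sum of its terms, has $L^2$-norm at most $Cn^{C_1}\|u-1\|$. In particular, $|\mathcal L_u|\le\log2$ w.o.p.\ for each $u$ with
\[
\|u-1\|\le\theta_n:=n^{-C_1}(\log L)^{-2}.
\]
\end{lemma}

\begin{proof}
In terms of a standard Gaussian vector $\xi$ we have $\mathcal L_u=-\frac12\langle\xi,\Xi\xi\rangle$. The matrix $\Xi$ is block diagonal, with one block for each term. Each block of $1+\Xi$ has determinant one, since $H\mapsto uHu^*$ acts isometrically on $H_{BB}$ and on each column. By (\ref{S1}), the norms of $(1+\Xi)^{\pm1}$ are at most $Cn^C$, and the block belonging to $H_{BB}$ has Hilbert--Schmidt norm at most $Cn^C\|u-1\|$.

Fix $a_0\in B$ and put $N_y=\diag(S_{a_0y}/S_{ay})_{a\in B}$. The block of column $y$ is
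\[
N_y^{-1/2}\bigl[u^*(N_y-1)u-(N_y-1)\bigr]N_y^{-1/2}.
\]
Summing the squared norms with the help of (\ref{S1}) gives $\|\Xi\|_{\rm HS}\le Cn^C\|u-1\|$. This bounds the variance. The mean is controlled by
\[
0\le\tr\Xi=\tr[\Xi-\log(1+\Xi)]\le\|(1+\Xi)^{-1}\|\,\|\Xi\|_{\rm HS}^2 .
\]
The same bounds apply to any subset of the blocks. The last claim follows because a Gaussian quadratic form exceeds $t$ times its $L^2$-norm with probability at most $Ce^{-ct}$.
\end{proof}

We shall combine Lemma~\ref{rot} with the change of variables
\begin{equation}\label{cv}
\E\bigl[F(H)\,;\,|\mathcal L_{u^*}|\le\log2\bigr]\le2\,\E F(uHu^*),\qquad F\ge0 .
\end{equation}

\section{Spherical functions and transmission eigenvalues}\label{sph}

This section is deterministic, and its constants may depend on $m$ and $\bq$. Consider the $m\times m$ matrices $Z=X+iY$ with $Y>0$. Here and below $X$ and $Y$ are real symmetric if $\beta=1$ and Hermitian if $\beta=2$. These matrices form the symmetric space $\mathsf G/\mathsf K$. The group $\mathsf G$ is $Sp(2m,\mathbb R)$ or $U(m,m)$, acting by $Z\mapsto(aZ+b)(cZ+d)^{-1}$, and $\mathsf K$ is the stabilizer of the point $i$ \cite{He}.

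The $\mathsf K$-orbit of $Z$ is labelled by the singular values of the reflection matrix $w=(Z+i)^{-1}(Z-i)$. Equivalently, it is labelled by the \emph{transmission eigenvalues} $1\ge T_1\ge\dots\ge T_m>0$, which are the eigenvalues of
\[
\mathcal T(Z)=1-ww^*=4(Z+i)^{-1}Y(Z^*-i)^{-1}.
\]
For $Z=i\diag(\tau_j^{\pm1})$ with $1\geq\tau_1\geq\dots\geq\tau_m$ one has $T_j=4\tau_j/(1+\tau_j)^2$.

For any $X$, the matrices $\mathcal T(Z-X)$ and $4\im(X-Z)^{-1}$ have the form $R\,\mathcal T(Z)R^*$, with $R=(Z-X+i)^{-1}(Z+i)$ and $R=(X-Z)^{-1}(Z+i)$ respectively. Put $\Gamma=(X-Z)^{-1}$, and let $y_j(\Gamma)$ be the $j$-th largest eigenvalue of $\im\Gamma$. Bounding $\|R^{\pm1}\|$, we get
\begin{gather}
(1+\|X\|)^{-2}\le T_j(Z-X)/T_j(Z)\le(1+\|X\|)^2,\label{shift}\\
(2+\|X\|)^{-2}\le4y_j(\Gamma)/T_j(Z)\le(1+\|X\|)^2(1+\|\Gamma\|)^2 .\label{yT}
\end{gather}

Extend $\bq$ by zeros to length $m$. Let $f(Z)=\prod_j(D_j/D_{j-1})^{q_j}$, where $D_j$ are the leading minors of $\im Z$. Let $\mathsf P\subset\mathsf G$ be the subgroup of maps $Z\mapsto aZa^*+X$ with $a$ lower triangular. It acts transitively, and each of its elements multiplies $f$ by a constant. Thus $f$ is a plane wave in Iwasawa coordinates, and
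\[
\varphi(Z)=\int_{\mathsf K}f(gZ)\,dg
\]
is a spherical function. In the coordinates $\log(D_j/D_{j-1})$ the half-sum of positive roots is $(\gamma_j)$, the spectral parameter of $\varphi$ is $(q_j-\gamma_j)$, and the Weyl group consists of the signed permutations.

Let $\mu_1\le\dots\le\mu_m$ be the numbers $|q_j-\gamma_j|$ in increasing order, and put
\[
p_j=\gamma_j-\mu_j,\qquad \Phi(Z)=\prod_jT_j(Z)^{p_j}.
\]
We use the following estimate of Narayanan, Pasquale and Pusti \cite{NPP}. For a real dominant parameter $\mu$ and $h$ in the closed positive chamber, $\varphi_\mu(e^h)$ is comparable to $e^{(\mu-\gamma)(h)}\prod(1+\alpha(h))$, where the product runs over the positive indivisible roots orthogonal to $\mu$. In our variables this gives
\begin{equation}\label{HC}
c\,\Phi(Z)\le\varphi(Z)\le C(1+|\log T_m|)^C\,\Phi(Z).
\end{equation}

Choose $j_0\ge k$ with $\gamma_{j_0}\ge\max_{j\le k}|q_j-\gamma_j|$. For $m\ge j_0$ the exponents $p_j$ do not depend on $m$, and $p_j=0$ for $j>j_0$. They are the same for the vectors $\bq$ and $\bq'$ of Theorem~\ref{T1}.

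The Gaussian ensemble does not provide an average over $\mathsf K$. It provides the smaller average
\[
\Psi(Z)=\int_{\|X\|<1}dX\int_{\mathsf U}du\;f\bigl(u(X-Z)^{-1}u^*\bigr),
\]
where $\mathsf U$ is $O(m)$ or $U(m)$. For bounded purely imaginary $Z$ this is just as good.

\begin{lemma}\label{psi}
One has $\Psi(Z)\le C\varphi(Z)$ for all $Z$, and $\Psi(iY)\ge c_R\,\varphi(iY)$ for $0<Y\le R$.
\end{lemma}

\begin{proof}
The ratio $F(g,Z)=f(gZ)/f(g\,i)$ depends only on the class of $g$ in the compact manifold $\mathsf P\backslash\mathsf G$. The function $\varphi(Z)$ is the integral of $F(\cdot,Z)$ against the $\mathsf K$-invariant probability measure on this manifold.

Let $\mathcal O$ be the open set of classes whose bottom row $(c,d)$ has $c$ invertible and $\|c^{-1}d\|<1$. These are exactly the classes of the maps $Z\mapsto u(X-Z)^{-1}u^*$ with $\|X\|<1$. The pair $(X,u)$, with $u$ taken modulo diagonal matrices, parametrizes a neighbourhood of $\overline{\mathcal O}$ diffeomorphically. Hence $\Psi(Z)$ is comparable to $\int_{\mathcal O}F(\cdot,Z)$, which proves the upper bound.

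For the lower bound let $h_tZ=(Z^{-1}+t)^{-1}$, with $t\in\{0,3,\dots,3m\}$. We claim that the sets $\mathcal Oh_t$ cover $\mathsf P\backslash\mathsf G$. Up to an invertible left factor, the bottom row of any $g$ is $(\cos\Theta,\sin\Theta)$, where $\Theta$ is self-adjoint and $e^{2i\Theta}=(c-id)^{-1}(c+id)$. The bottom row of $gh_t^{-1}$ is then $(\cos\Theta-t\sin\Theta,\sin\Theta)$. It defines a class in $\mathcal O$ if $|\cot\vartheta-t|>1$ for every eigenvalue $\vartheta$ of $\Theta$. Each of the $m$ eigenvalues excludes at most one of the $m+1$ values of $t$. This proves the claim.

Right multiplication by $h_t$ is a diffeomorphism, and $F(gh_t,Z)=F(g,h_tZ)/F(g,h_ti)$. Therefore
\[
\varphi(Z)\le C\sum_t\Psi(h_tZ).
\]
The isometry $Z\mapsto-Y^{1/2}Z^{-1}Y^{1/2}$ sends $iY$ to $i$ and $h_t(iY)$ to $i-tY$. So for $Y\le R$ the points $iY$ and $h_t(iY)$ are at bounded invariant distance. Since $\mathsf P$ is transitive and multiplies $f$ by constants, the values of $f$ at any two points at bounded distance are comparable. Hence $\Psi(h_t(iY))\le C_R\Psi(iY)$.
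\end{proof}

\section{Moving the contact inside a block}

Write $T_j(A)=T_j(Z_A)$, and let $G^A=(H-z-iP_A)^{-1}$ be the Green function with leads attached to $A$. Computing the imaginary part of $G^A_{AA}=(H_{AA}-Z_A-i)^{-1}$ in two ways gives
\begin{equation}\label{TA}
\mathcal T(Z_A-H_{AA})=4\eta\,\bigl(G^A(G^A)^*\bigr)_{AA}.
\end{equation}
With (\ref{shift}), this shows that the $T_j(A)$ are tame, uniformly in $A$, when $z$ is as in Theorem~\ref{T1}.

From now on a \emph{contact} is a block $A$ of fixed size $m$ inside a larger block $B$ of size $n$. The next lemma shows that the leading transmission eigenvalues hardly depend on the contact.

\begin{lemma}\label{move}
Fix $j_0$, $K$ and $\eps\in(0,1)$, and let $z$ be as in Theorem~\ref{T1}. Let $n$ be the largest power of two with $n^{C_1+1}\le L^{\eps/3}$. There is an $m$, independent of $L$, such that for large $L$ and each contact $A\subset B$,
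\[
L^{-C\eps}\le T_j(A)/T_j(B)\le L^{C\eps},\qquad j\le j_0,
\]
with probability at least $1-L^{-K}$. Here $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Put $\delta=L^{-\eps}$ and $\theta=\theta_n$, so that $\sqrt n/\theta\le L^{\eps/2}$. Let $u=\cos\theta+\mathcal J\sin\theta$, where $\mathcal J$ is a uniformly distributed real antisymmetric orthogonal matrix on $B$. We first show that, for each fixed subspace $\mathcal V\subset\mathbb C^B$ of dimension at most $j$,
\begin{equation}\label{gen}
\Prob_u\Bigl(\min_{v\in\mathcal V,\,\|v\|=1}\|P_Auv\|\le\delta\Bigr)\le C_{m,j}\,L^{-\eps((m-1)/2-2j)} .
\end{equation}
Since $u$ is real, it suffices to consider the real span of the real and imaginary parts of $\mathcal V$. Its unit sphere has a $\delta$-net of at most $(3/\delta)^{2j}$ points. For a point $v$ of the net, $\mathcal Jv$ is uniform on the unit sphere of $v^\perp$. Projecting onto an $(m-1)$-dimensional subspace of $\mathbb R^A\cap v^\perp$ gives
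\[
\Prob_u(\|P_Auv\|\le2\delta)\le C_m(\delta\sqrt n/\theta)^{m-1}.
\]
A union bound proves (\ref{gen}).

Let $M=H_{BB}-Z_B$ and $j_1=\lceil2(K+1)/\eps\rceil$. By Lemma~\ref{minami}, $M$ has at most $j_1$ singular values below $\delta$, except with probability $L^{-K-1}$. Consider the events
\begin{align*}
\mathcal E_1&=\{y_j(G_{AA})<\delta^2y_j(G_{BB})\text{ for some }j\le j_0\},\\
\mathcal E_2&=\{M\text{ has at most $j_1$ singular values below }\delta,\ \|(M-iP_A)^{-1}\|>100\,\delta^{-4}\}.
\end{align*}
Let $\mathcal V_1$ be spanned by the top $j_0$ eigenvectors of $\im G_{BB}$. Let $\mathcal V_2$ be spanned by the right singular vectors of $M$ for its $j_1$ smallest singular values. We claim that $\mathcal E_l$ cannot occur if $\|P_Av\|\ge\delta\|v\|$ on $\mathcal V_l$.

For $l=1$ this is the min--max principle. For $l=2$, suppose that $\|v\|=1$ and $\|(M-iP_A)v\|\le\delta^4/100$. Taking the imaginary part of $\langle v,(M-iP_A)v\rangle$ gives $\|P_Av\|\le\delta^2/10$, and hence $\|Mv\|\le\delta^2/5$. Thus $v$ lies within $\delta/5$ of $\mathcal V_2$. But then $\|P_Av\|\ge3\delta/5$, which is a contradiction.

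Under $H\mapsto uHu^*$ the subspaces $\mathcal V_l$ are mapped to $u\mathcal V_l$. We apply (\ref{cv}) to the indicator of $\mathcal E_l$ and average over $u$. By (\ref{gen}) and Lemma~\ref{rot}, $\Prob(\mathcal E_l)\le L^{-K-1}$ once $m$ is large enough. Also $\|H_{BB}\|\le L^\eps$ w.o.p.

The resolvent identity gives
\[
P_AG^A=P_A\bigl[1-iG^A(P_B-P_A)\bigr]P_BG^B,\qquad G^A_{BB}=(M-iP_A)^{-1}.
\]
By (\ref{TA}) and (\ref{shift}), we get $T_j(A)\le L^{C\eps}T_j(B)$ outside the exceptional events.

In the other direction, (\ref{yT}) gives, outside the exceptional events,
\[
T_j(B)\le L^{C\eps}y_j(G_{AA})\le L^{C'\eps}(1+\|G_{AA}\|)^2\,T_j(A).
\]
Both $T_j(A)$ and $T_j(B)$ are $\mathcal F_A$-measurable. Lemma~\ref{minami} with $j=1$ shows that $\Prob(\|G_{AA}\|\le L^\eps\mid\mathcal F_A)\ge1/2$. So the event that $T_j(B)>L^{(C'+3)\eps}T_j(A)$ for some $j\le j_0$ has at most twice the probability of the exceptional events.
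\end{proof}

We next show that most contacts have a bounded self-energy, conditionally on the entries outside the block. We need Kolmogorov's inequality: if a rational function $F$ has $\im F\ge0$ in the upper half-plane, then
\begin{equation}\label{kol}
\int_{\mathbb R}\frac{|F(t)|^{1/2}\,dt}{\pi(1+t^2)}\le\sqrt2\,|F(i)|^{1/2}.
\end{equation}
This follows from the Poisson formula for $\re(-iF)^{1/2}$. By polarization it extends to $m\times m$ matrix functions, with a constant depending on $m$.

\begin{lemma}\label{tune}
Fix a power of two $m$ and numbers $\delta,c>0$. There is an $R$ with the following property. If $B$ is a block of size $n\ge L^c$, and $|E|\le C_0$, $0\le\eta\le1$, then w.o.p.
\[
\frac mn\sum_{A\subset B}\Prob\bigl(\|Z_A\|>R\bigm|\mathcal F_B\bigr)\le\delta ,
\]
where the sum runs over the contacts in $B$.
\end{lemma}

\begin{proof}
\emph{The outside acts through few channels.} For $y\notin B$ let $\sigma_y^2=\sum_{a\in B}S_{ay}$, and put $\Sigma=\diag(\sigma_y)$. By (\ref{schur}),
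\[
Z_B-z=W\Gamma W^*,\qquad W=H_{BB^c}\Sigma^{-1},\qquad\Gamma=\Sigma(H_{B^cB^c}-z)^{-1}\Sigma .
\]
The random diagonal entries of $\Gamma^{-1}$ have densities at most $C\sigma_y^2$, and $\sum_y\sigma_y^2\le C\log L$ by (\ref{S2}). By Lemma~\ref{minami}, the $j$-th largest singular value of $\Gamma$ is at most $C(\log L)/j$, except with probability $e^{-j}$.

Let $r=\lceil\log^2L\rceil$. Then w.o.p.\ $\Gamma$ is the sum of a matrix of rank at most $r$ and a matrix of trace norm at most $C\log^2L$. The matrix $W$ is independent of $\Gamma$. For a fixed unit vector $v$ we have $\E\|Wv\|^2=1$, so $\|Wv\|\le\log L$ w.o.p. Applying this to the singular vectors of $\Gamma$, we obtain w.o.p.
\[
Z_B=z+Z^0+Z^1,\qquad\|Z^0\|_1\le C\log^4L,\qquad\operatorname{rank}Z^1\le r .
\]
Fix such a realization of the outside. In the rest of the proof, probabilities refer to $H_{BB}$ and to a uniformly chosen contact $A$. A family of variables is called tight if it is bounded in probability, uniformly in large $L$, in $z$ and in this realization.

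\emph{Weak absorption screens the outside.} Put $\kappa=n^{-1/2}$, $\zeta=z+i\kappa$ and
\[
\mathcal G(t)=(H_{BB}-Z_B-\kappa t)^{-1},\qquad\mathcal G^0=(H_{BB}-\zeta)^{-1}.
\]
The law of $H_{BB}$ is invariant under conjugation by diagonal sign matrices. So $\E\im\mathcal G^0$ is diagonal, and its entries are at most $\pi\sup\chi$. Hence $\E\|\mathcal G^0v\|^2\le C/\kappa$ for unit vectors $v$, and
\[
\E\|\mathcal G^0Z^0\mathcal G(i)\|_1\le C\kappa^{-3/2}\log^4L .
\]
Now $\mathcal G(i)-\mathcal G^0=\mathcal G^0Z^0\mathcal G(i)+\mathcal G^0Z^1\mathcal G(i)$. The last term has rank at most $r$ and norm at most $2/\kappa+\|\mathcal G^0Z^0\mathcal G(i)\|$. Therefore
\begin{equation}\label{screen}
\E\|\mathcal G(i)_{AA}-\mathcal G^0_{AA}\|\le\frac mn\,\E\|\mathcal G(i)-\mathcal G^0\|_1\le Cm\,n^{-1/4}\log^6L\to0 .
\end{equation}

\emph{The isolated block.} With $A'=B\setminus A$,
\[
(\mathcal G^0_{AA})^{-1}=H_{AA}-\zeta-H_{AA'}(H_{A'A'}-\zeta)^{-1}H_{A'A}.
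\]
Let $N=\diag(\nu_y)_{y\in A'}$, where $\nu_y=(\sum_{a\in A}S_{ay})^{1/3}$. By (\ref{S1}) and (\ref{S2}), $\sum_y\nu_y^2$ lies between two positive constants. Write $H_{A'A'}=H^\perp-tN$, where $-tN$ is the orthogonal projection of the diagonal onto $N$. The variable $t$ is Gaussian and independent of $H^\perp$, and its density is at most $C/(1+t^2)$.

For a vector $h$, the function $F(t)=\langle h,(H^\perp-\zeta-tN)^{-1}h\rangle$ satisfies $|F(i)|\le\langle h,N^{-1}h\rangle$. Take $h=H_{A'A}v$ with $\|v\|=1$. Then $\E\langle h,N^{-1}h\rangle\le\sum_y\nu_y^2$, and (\ref{kol}) gives $\E|F(t)|^{1/2}\le C$. By polarization, $\|(\mathcal G^0_{AA})^{-1}\|$ is tight. By (\ref{screen}), so is $\|(\mathcal G(i)_{AA})^{-1}\|$.

\emph{Removing the absorption.} Apply (\ref{kol}) to $-(\mathcal G(t)_{AA})^{-1}$. It shows that $\|(\mathcal G(t)_{AA})^{-1}\|$ is tight when $t$ is uniform on $[-1,1]$. For real $t$, the matrix $\mathcal G(t)$ is $G_{BB}$ with $H_{BB}$ replaced by $H_{BB}-\kappa t$. The density of the original law with respect to the shifted law has second moment $\exp(n\kappa^2t^2/\omega)\le e^{1/\omega}$. By the Cauchy--Schwarz inequality, $\|(G_{AA})^{-1}\|$ is tight as well. Finally, $Z_A=H_{AA}-(G_{AA})^{-1}$.
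\end{proof}

\section{Weyl symmetry of the generalized moments}

We now prove Theorem~\ref{T1}. Take $j_0$ and $p_j$ from Section~\ref{sph}, and write $\Phi_A=\prod_{j\le j_0}T_j(A)^{p_j}$. Choose $K$ so large that events of probability $L^{-K}$ are negligible for the tame variables $\Phi_A$ and $\Phi_B$. This choice does not depend on the sizes of $A$ and $B$. Given $\eps$, take $m\geq j_0$ and $B$ from Lemma~\ref{move}. We shall show that
\begin{equation}\label{goal}
L^{-C\eps}\,\E\Phi_B\le\mathcal M(\bq)\le L^{C\eps}\,\E\Phi_B
\end{equation}
for large $L$, with $C$ depending only on $(p_j)$. Since $\Phi_B$ is the same for $\bq$ and $\bq'$, this proves the theorem. By the homogeneity of the ensembles, $\mathcal M(\bq)=\E f(G_{AA})$ for every contact $A$.

\emph{Upper bound.} The event $\mathcal E=\{\|H_{AA}\|\le\log L,\ T_m(A)\ge L^{-C}\}$ holds w.o.p.\ for a suitable $C$. It is invariant under rotations of $A$. By Lemma~\ref{rot} for the block $A$, and by (\ref{cv}),
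\[
\mathcal M(\bq)\le4\,\E\bigl[f(uG_{AA}u^*);\mathcal E\bigr]\qquad\text{if }\|u-1\|\le\theta_m .
\]
These $u$ have Haar measure at least $(\log L)^{-C_m}$. We integrate over them and then extend the integral to all of $\mathsf U$.

Next we integrate over $H_{AA}$, whose density is bounded. The set $\|H_{AA}\|\le\log L$ is covered by $(\log L)^{C_m}$ unit balls with centres $X_l$ in this set. Thus
\[
\mathcal M(\bq)\le(\log L)^{C_m}\sum_l\E\bigl[\Psi(Z_A-X_l);\,T_m(A)\ge L^{-C}\bigr]\le(\log L)^{C_m'}\,\E\Phi_A .
\]
The last step uses Lemma~\ref{psi}, (\ref{HC}) and (\ref{shift}). Lemma~\ref{move} now gives the upper bound in (\ref{goal}).

\emph{Lower bound.} Here we need all rotations of $A$, and not only the small ones. For $u\in\mathsf U$ let $\mathcal L^A_u$ be the sum of the column terms of $\mathcal L_u$ for the block $A$. It is the logarithm of the ratio of the densities at $uH_{AA^c}$ and at $H_{AA^c}$. Define
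\[
\Omega_A=\bigl\{\|Z_A\|\le R,\ \sup_{u}|\mathcal L^A_u|\le2R\bigr\}\in\mathcal F_A .
\]
We claim that, for a large constant $R$, w.o.p.
\begin{equation}\label{half}
\frac mn\sum_{A\subset B}\Prob(\Omega_A\mid\mathcal F_B)\ge\frac12 .
\end{equation}

The condition on $Z_A$ is handled by Lemma~\ref{tune}. For the other condition, split $\mathcal L_u^A$ into the columns in $B\setminus A$ and the columns outside $B$. Each part is a quadratic polynomial in the entries of $u$ and $\bar u$. Its supremum is therefore at most $C_m$ times its norm in $L^2(\mathsf U)$. By Lemma~\ref{rot}, each supremum exceeds $R$ with probability at most $C_m/R^2$. The first part is independent of $\mathcal F_B$. The second parts are $\mathcal F_B$-measurable and independent for different contacts, so w.o.p.\ they exceed $R$ for at most a tenth of the $n/m$ contacts. This proves (\ref{half}).

In $\E f(G_{AA})$ we change variables $H_{AA^c}\mapsto uH_{AA^c}$, which replaces $Z_A$ by $uZ_Au^*$. Averaging over $u$ gives
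\[
\mathcal M(\bq)=\int_{\mathsf U}du\;\E\Bigl[e^{\mathcal L^A_u}f\bigl((H_{AA}-uZ_Au^*)^{-1}\bigr)\Bigr].
\]
We restrict the expectation to $\Omega_A$ and to the matrices $H_{AA}=u(\re Z_A+X)u^*$ with $\|X\|<1$. There the density of $H_{AA}$ is bounded below, and the argument of $f$ is $u(X-i\im Z_A)^{-1}u^*$. By Lemma~\ref{psi}, (\ref{HC}) and (\ref{shift}),
\[
\mathcal M(\bq)\ge c\,\E\bigl[\Psi(i\im Z_A);\Omega_A\bigr]\ge c'\,\E[\Phi_A;\Omega_A].
\]
Lemma~\ref{move} bounds the last expectation below by
\[
L^{-C\eps}\bigl(\E[\Phi_B;\Omega_A]-o(1)\,\E\Phi_B\bigr).
\]
Finally we average over the contacts. Since $\Phi_B$ is $\mathcal F_B$-measurable, (\ref{half}) gives the lower bound in (\ref{goal}). \qed

\section{Wave-function moments and delay times}

In this section $\eta=1/L$ and $\rho(E)=\im G_{11}(E+i\eta)$. With $w_\alpha=L|\psi_\alpha(1)|^2$ we have
\[
\rho(E)=\sum_\alpha\frac{w_\alpha}{1+L^2(E_\alpha-E)^2}.
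\]
It follows that
\begin{equation}\label{harnack}
w_\alpha\le\rho(E_\alpha),\qquad\rho(E)\le2\bigl(1+L^2(E-E')^2\bigr)\rho(E').
\end{equation}
To pass from $\rho$ to $w_\alpha$ we must exclude large gaps in the spectrum. We must also show that $w_\alpha$ is seldom much smaller than $\rho(E_\alpha)$.

\begin{lemma}\label{gap}
For $0<\eps<1$, an interval $I\subset[-C_0,C_0]$ of length $L^{-1+\eps}$ contains an eigenvalue w.o.p.
\end{lemma}

\begin{proof}
Take $\lfloor L/n\rfloor$ disjoint blocks $B$, where $n$ is the largest power of two below $L^{\eps/2}$. Let $\nu$ and $\nu_B$ count the eigenvalues of $H$ and of $H_{B^cB^c}$ in $I$. By interlacing, $|\nu-\nu_B|\le n$.

Put $s_B=\sum_{E_\alpha\in I}\|P_B\psi_\alpha\|^2$, so that $\sum_Bs_B\le\nu$. Formula (\ref{sa}) and Lemma~\ref{tune}, used at real energies with $m=1$, give
\[
\E[s_B;\mathcal E]\ge c\,n|I|\bigl(\Prob(\mathcal E)-L^{-K}\bigr)
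\]
for every $K$ and every $\mathcal E\in\mathcal F_B$. Hence, for $j\ge0$,
\[
(j+2n)\,\Prob(\nu\le j+2n)\ge\sum_B\E[s_B;\nu_B\le j+n]\ge c'L^\eps\bigl(\Prob(\nu\le j)-L^{-K}\bigr).
\]
Iterating this $\lceil2K/\eps\rceil$ times from $j=0$ gives $\Prob(\nu=0)\le C_{K,\eps}L^{-K}$.
\end{proof}

\begin{lemma}\label{node}
Let $q\in\mathbb R$, $0\le a<\beta/2$ and $|E_0|\le C_0$. Put $I=[E_0-\eta,E_0+\eta]$ and $\rho=\rho(E_0)$. Then
\[
\E\sum_{E_\alpha\in I}\rho^{q+a}w_\alpha^{-a}\le L^{o(1)}\,\E\rho^q .
\]
\end{lemma}

\begin{proof}
Since $S_{xy}\ge c/L^2$, we can write $H=H'+H''$ with independent Gaussian terms. Here $H''$ is a GOE or GUE matrix with variances of order $\eta^2$, and the diagonal variances of $H'$ are at least $\omega/2$. Let $E'_i$ and $e_i$ be the eigenvalues and eigenvectors of $H'$, chosen real if $\beta=1$.

Put $V_i=\langle e_i,He_i\rangle$ and $h_i=He_i-V_ie_i$. Let $\Gamma_i(\zeta)$ be the resolvent of the compression of $H$ to $e_i^\perp$, extended by zero. Given $H'$, the objects $V_i$, $h_i$ and $\Gamma_i$ are independent. The variable $V_i-E_i'$ and the coordinates of $h_i$ are independent centred Gaussians with variances of order $\eta^2$.

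Let $z=E_0+i\eta$, write $\Gamma_i=\Gamma_i(z)$, and let $\delta_1$ be the basis vector of site $1$. Define
\[
v_i(\zeta)=\langle\delta_1,e_i-\Gamma_i(\zeta)h_i\rangle,\qquad\rho_i=\eta\|\Gamma_i\delta_1\|^2+|e_i(1)|^2/\eta .
\]
The variable $\rho_i$ is tame and does not depend on $V_i$ or $h_i$.

Let $\ell=L^\eps$. By Lemma~\ref{minami}, w.o.p.\ $H$ and $H'$ have at most $\ell^{1/3}$ eigenvalues in every interval of length $\eta$. Interlacing then gives $\|\Gamma_i\|_1\le\ell^{1/2}L$. Gaussian tail bounds show that, w.o.p.\ and for all $i$,
\begin{equation}\label{good}
|V_i-E_i'|+|\langle h_i,\Gamma_ih_i\rangle|+\eta\le\ell\eta,\qquad|v_i(z)-e_i(1)|\le\ell\eta\|\Gamma_i\delta_1\| .
\end{equation}
Let $\mathcal E$ be the event that all these bounds hold. Call $i$ \emph{near} if $|E_i'-E_0|\le\ell^3\eta$. On $\mathcal E$ there are at most $C\ell^4$ near indices, and the following two facts hold.

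First, every $\psi_\alpha$ with $E_\alpha\in I$ satisfies $|\langle e_i,\psi_\alpha\rangle|^2\ge c\ell^{-4}$ for some near $i$. To see this, put
\[
g_i=\langle e_i,Ge_i\rangle=(V_i-z-\langle h_i,\Gamma_ih_i\rangle)^{-1}.
\]
If $i$ is not near, then
\[
|\langle e_i,\psi_\alpha\rangle|^2\le2\eta\im g_i\le8\ell\eta^2/(E_i'-E_0)^2 .
\]
These terms sum to $O(1/\ell)$, so the near indices carry at least half of the norm squared.

Second, $\ell^{-C}\le\rho/\rho_i\le\ell^C$ for near $i$. Indeed, $\rho=\eta\|G^*\delta_1\|^2$, and the Schur formula gives
\[
G^*\delta_1=\Gamma_i^*\delta_1+\overline{g_iv_i(z)}\,(e_i-\Gamma_i^*h_i).
\]
Here $\|\Gamma_i^*h_i\|^2=\eta^{-1}\im\langle h_i,\Gamma_ih_i\rangle\le\ell$ and $\eta\le|g_i|^{-1}\le2\ell^3\eta$. With (\ref{good}), this gives $\rho\le\ell^C\rho_i$. Conversely, the component along $e_i$ shows that $|g_iv_i(z)|\le\|G^*\delta_1\|$. The same identity then gives $\|\Gamma_i\delta_1\|\le\ell^C\|G^*\delta_1\|$. By (\ref{good}), the same bound holds for $|e_i(1)|/\eta$.

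Almost surely $\psi_\alpha(1)=\langle e_i,\psi_\alpha\rangle v_i(E_\alpha)$. The two facts therefore bound the contribution of $\mathcal E$ by
\[
\ell^C\,\E\sum_{i\ \rm near}\rho_i^{q+a}\sum_{E_\alpha\in I}|\langle e_i,\psi_\alpha\rangle|^2\bigl(L|v_i(E_\alpha)|^2\bigr)^{-a}.
\]
We average over $V_i$, whose density is at most $CL$. By (\ref{sa}) in the basis $(e_i)$, the average of the inner sum is at most $CL\int_I(L|v_i(E)|^2)^{-a}dE$.

Next we average over $h_i$. The variable $v_i(E)$ is Gaussian, real or complex according to $\beta$. Its mean is $e_i(1)$, and its variance is at least $c\eta^2\|\Gamma_i\delta_1\|^2$. Since $a<\beta/2$, the average of $(L|v_i(E)|^2)^{-a}$ is at most $C\rho_i^{-a}$. So the contribution of $\mathcal E$ is at most
\[
\ell^C\,\E\sum_{i\ \rm near}\rho_i^q\le\ell^{C'}\,\E\rho^q .
\]

To treat the complement of $\mathcal E$, note that always $\max_i|\langle e_i,\psi_\alpha\rangle|^2\ge1/L$. Repeating the two averages for all $i$, with an exponent $a'\in(a,\beta/2)$, gives $\E\sum_{E_\alpha\in I}w_\alpha^{-a'}\le L^C$. By H\"older's inequality the complement contributes less than any negative power of $L$.
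\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
(a) Put
\[
\mathcal R=L\int_J\E\rho(E)^q\,dE,\qquad\mathcal N(a)=\E\sum_{E_\alpha\in J}\rho(E_\alpha)^q\Bigl(\frac{\rho(E_\alpha)}{w_\alpha}\Bigr)^a .
\]
The function $\mathcal N$ is log-convex, and it is non-decreasing by (\ref{harnack}). Divide $J$ into intervals of length comparable to $\eta$. Lemma~\ref{node} and (\ref{harnack}) give $\mathcal N(a)\le L^{o(1)}\mathcal R$ for all $a<\beta/2$. Now divide $J$ into intervals of length between $L^{-1+\eps}$ and $2L^{-1+\eps}$. Lemma~\ref{gap} and (\ref{harnack}) give $\mathcal N(0)\ge L^{-C\eps}\mathcal R$.

Hence $\mathcal N(a)\approx\mathcal R$ for $0\le a<\beta/2$. Log-convexity between $a$, $0$ and $1/4$ extends this to $a<0$. Taking $a=-q$ we obtain
\[
\E\sum_{E_\alpha\in J}w_\alpha^q\approx\mathcal R .
\]
The case $q=0$ shows that the denominator of $I_q$ is $\approx L|J|$. All sites are equivalent, so the formula for $I_q$ follows. Theorem~\ref{T1}, which is uniform in $E$, then gives the symmetry.

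(b) Write $Z=Z_1(E)$ and $V=H_{11}$. Then
\[
G_{11}'=\frac{Z'}{(V-Z)^2},\qquad t_W=\frac{2Z'}{1+(V-Z)^2}.
\]
For $q>-1/2$, the averages of $t_W^{-q}$ and of $(G_{11}')^{-q}$ over $V$ are both comparable to $(Z')^{-q}(1+Z^2)^q$. This is at least $c\,\chi(Z)(Z')^{-q}$. By (\ref{sa}),
\[
\int_J\E\,t_W^{-q}\,dE\ge c\,\E\sum_{E_\alpha\in J}|\psi_\alpha(1)|^{2+2q}\approx|J|\,I_{1+q}.
\]
For the upper bound we use
\[
L\rho(E)\le G_{11}'(E)\le L\rho(E)\bigl(1+\eta^2\max_\alpha(E-E_\alpha)^{-2}\bigr).
\]
If $q\ge0$, the first inequality gives $(G_{11}')^{-q}\le(L\rho)^{-q}$. If $-1/2<q<0$, the singularities in the second inequality are integrable at power $|q|$. The number of eigenvalues in an interval of length $3\eta$ is at most $L^\eps$ w.o.p., and at most $L$ always. In both cases, using (\ref{harnack}),
\[
\int_J\E\,t_W^{-q}\,dE\le L^{-q+o(1)}\int_J\E\rho^{-q}\,dE\approx|J|\,I_{1+q},
\]
where the last step is Theorem~\ref{T1} combined with part (a).
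\end{proof}

\section{Anderson model with diagonal disorder}

For a short-ranged model with fixed hopping, Lemma~\ref{rot} is not available. In a restricted range of $q$ it can be replaced by a fractional moment argument of the type introduced by Aizenman and Molchanov \cite{AM}.

\begin{theorem}\label{T3}
Let $H=H^0+V$ act on a finite graph with degrees at most $D$, for example a box in $\mathbb Z^d$. Suppose that $H^0$ is deterministic, Hermitian and supported on the edges, with entries of modulus at most one. Let $V$ be diagonal, with independent centred Gaussian entries of variance $\omega>0$. Put $\rho=\im G_{xx}(E+i\eta)$, where $|E|\le C_0$ and $0<\eta\le1$. Then, for $-1/2<q<3/2$,
\[
C^{-1}\,\E\rho^{1-q}\le\E\rho^q\le C\,\E\rho^{1-q},
\]
where $C$ depends only on $D$, $\omega$, $C_0$ and $q$.
\end{theorem}

\begin{proof}
We may assume that $|q|<1/2$. For vectors $a,b$ and $r>-1$, integration over one Gaussian variable shows that
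\begin{equation}\label{one}
\E\|a+bV_y\|^r\asymp(\|a\|^2+\|b\|^2)^{r/2},
\end{equation}
where $\asymp$ means equality up to constant factors. Let $F$ be a vector-valued polynomial that is affine in each of at most $D+1$ potentials. Induction on (\ref{one}) gives $\E\|F\|^r\asymp|F|^r$, where $|F|$ is the norm of its coefficients.

Let $B$ consist of $x$ and its neighbours, and condition on the potentials outside $B$. By Cramer's rule,
\[
\rho=\|(\im Z_B)^{1/2}G_{BB}\delta_x\|^2=\|F_1\|^2/|F_2|^2
\]
for two polynomials $F_1,F_2$ of this kind. Since $2|q|<1$, H\"older's inequality gives $\E\rho^q\,\E\rho^{-q}\le C$.

Apply Lemma~\ref{minami} to the neighbours of $x$ in the graph with $x$ removed. It shows that $\Omega=\{|Z_x|\le R\}$ has conditional probability at least $1/2$, for a suitable constant $R$. By the Cauchy--Schwarz inequality, $1/4\le\E[\rho^q;\Omega]\,\E\rho^{-q}$. Therefore
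\begin{equation}\label{omega}
\E[\rho^q;\Omega]\ge c\,\E\rho^q .
\end{equation}

It remains to integrate over $V_x$, on which $\Omega$ does not depend. Put $y=\im Z_x$ and $\tau=y/(1+|Z_x|^2)\leq 1$, so that $\rho=y/|V_x-Z_x|^2$. By (\ref{one}), the average of $\rho^q$ is $\asymp\tau^q$.

The Lebesgue integral of $\rho^{1-q}$ over $V_x$ equals $Cy^q$, and a fixed fraction of it comes from $|V_x-\re Z_x|\le y$. So the average of $\rho^{1-q}$ is $\asymp\tau^q$ whenever $Z_x$ is bounded, and in particular on $\Omega$. If $|Z_x|>2$, the region $|V_x|\le|Z_x|/2$ contributes at most $C\tau^{1-q}$, and its complement at most $Ce^{-c|Z_x|^2}y^q$. Both are at most $C\tau^q$. Thus
\[
c\,\E[\rho^q;\Omega]\le\E\rho^{1-q}\le C\,\E\rho^q .
\]
We combine this with (\ref{omega}) and average over the remaining potentials.
\end{proof}

\section*{Conclusion}

In the Gaussian power-law and ultrametric ensembles, the symmetry of the multifractal spectrum holds for the random matrices themselves. This includes the regime of strong multifractality, where there is no mapping onto a $\sigma$-model. Along any sequence of sizes for which $\Delta_q(L)$ converges, with $-\beta/2<q<1+\beta/2$, the exponent $\Delta_{1-q}(L)$ has the same limit. In particular, if $\Delta_q$ has an expansion in the coupling whose coefficients are polynomials in $q$, these are polynomials in $q(1-q)$. This is the constraint used in \cite{ROF}.

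The proof also shows where the dependence on the model resides. By (\ref{goal}), all the generalized exponents are determined by the joint law of the leading transmission eigenvalues of a mesoscopic block. This law may differ from one ensemble to another, but each Weyl orbit of moments always corresponds to a single moment of it.

We have not proved that the exponents converge as $L\to\infty$. We have also not treated the symplectic class, or coarse-grained wave-functions with $q\le-\beta/2$. For the Anderson model, the wave-function moments and the range of $q$ outside Theorem~\ref{T3} remain open.

\begin{thebibliography}{99}
\bibitem{EM} F. Evers and A. D. Mirlin, Rev. Mod. Phys. \textbf{80}, 1355 (2008).
\bibitem{MFME} A. D. Mirlin, Y. V. Fyodorov, A. Mildenberger and F. Evers, Phys. Rev. Lett. \textbf{97}, 046803 (2006).
\bibitem{GLMZ} I. A. Gruzberg, A. W. W. Ludwig, A. D. Mirlin and M. R. Zirnbauer, Phys. Rev. Lett. \textbf{107}, 086403 (2011).
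\bibitem{GMZ} I. A. Gruzberg, A. D. Mirlin and M. R. Zirnbauer, Phys. Rev. B \textbf{87}, 125144 (2013).
\bibitem{MF} A. D. Mirlin and Y. V. Fyodorov, Phys. Rev. Lett. \textbf{72}, 526 (1994).
\bibitem{FS} Y. V. Fyodorov and D. V. Savin, JETP Lett. \textbf{80}, 725 (2004).
\bibitem{OF} A. Ossipov and Y. V. Fyodorov, Phys. Rev. B \textbf{71}, 125133 (2005).
\bibitem{RVR} A. Rodriguez, L. J. Vasquez and R. A. R\"omer, arXiv:0807.2209.
\bibitem{BG} E. Bogomolny and O. Giraud, arXiv:1112.2164.
\bibitem{MFDQS} A. D. Mirlin, Y. V. Fyodorov, F.-M. Dittes, J. Quezada and T. H. Seligman, Phys. Rev. E \textbf{54}, 3221 (1996).
\bibitem{FOR} Y. V. Fyodorov, A. Ossipov and A. Rodriguez, arXiv:0909.4704.
\bibitem{vSW} P. von Soosten and S. Warzel, arXiv:1705.00923 and arXiv:1811.10517.
\bibitem{FYY} J. Fan, F. Yang and J. Yin, arXiv:2604.12248.
\bibitem{ROF} I. Rushkin, A. Ossipov and Y. V. Fyodorov, arXiv:1101.4532.
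\bibitem{Mi} N. Minami, Commun. Math. Phys. \textbf{177}, 709 (1996).
\bibitem{GV} G. M. Graf and A. Vaghi, Lett. Math. Phys. \textbf{79}, 17 (2007).
\bibitem{He} S. Helgason, \emph{Differential Geometry, Lie Groups, and Symmetric Spaces} (Academic Press, 1978); \emph{Groups and Geometric Analysis} (Academic Press, 1984), Chapter IV.
\bibitem{NPP} E. K. Narayanan, A. Pasquale and S. Pusti, Adv. Math. \textbf{252}, 227 (2014).
\bibitem{AM} M. Aizenman and S. Molchanov, Commun. Math. Phys. \textbf{157}, 245 (1993).
\end{thebibliography}

\end{document}
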